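# CVaR bandits uniformly in the risk level: a staircase lower bound and the limits of Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baudry, Gautron, Kaufmann and Maillard (2021) showed that Thompson Sampling matches the Burnetas–Katehakis bound $\log T/\mathcal K_{\inf}$ in CVaR bandits when the risk level $\alpha$ is fixed. We determine how far this result can be made uniform in $\alpha$.

We first prove a stronger lower bound, in which $\log T/\mathcal K_{\inf}$ is rounded up to a multiple of $1/p$, where $p$ is the probability that the arm pays less than the optimal CVaR. Empirical KL-UCB attains it uniformly over $\alpha\in(0,1]$. For $\alpha=T^{-\gamma}$ and arms with distinct worst outcomes, the optimal regret is bounded and is a step function of $\gamma$.

Thompson Sampling has no such guarantee. The worst-case remainder of B-CVTS is of exact order $1/\alpha$, and its regret can be linear on problems where that of KL-UCB is bounded. Already for binary rewards, no prior repairs this, even one tuned to $\alpha$ and $T$.

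## 1 Introduction

Risk-aware bandits rank arms by a criterion that is sensitive to bad outcomes. A standard choice is the *Conditional Value at Risk* at level $\alpha\in(0,1]$. For a distribution $F$ on $[0,1]$ it is
$$C(F)=\max_{y\in[0,1]}\Big\{y-\tfrac1\alpha\,\mathbb E_F[(y-X)^+]\Big\}.$$
Given arms $\nu=(\nu_1,\dots,\nu_K)$, let $c^\star=\max_kC(\nu_k)$ and $\Delta_k=c^\star-C(\nu_k)$. The CVaR regret is $\sum_k\Delta_k\mathbb E[N_k(T)]$, where $N_k(T)$ counts the pulls of arm $k$. Writing $\mathcal P$ for the set of all distributions on $[0,1]$, define
$$\mathcal K(F,c)=\inf\{\mathrm{KL}(F,G):G\in\mathcal P,\ C(G)\ge c\}.$$

Baudry et al. (2021) introduced two Thompson Sampling (TS) algorithms, B-CVTS and M-CVTS. In their respective models, and for fixed $\alpha$, they proved the asymptotically optimal guarantee
$$\mathbb E[N_k(T)]\le \frac{\log T}{\mathcal K(\nu_k,c^\star)}+o(\log T).\tag{1}$$
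They also observed experimentally that B-CVTS copes with small $\alpha$ far better than its optimistic competitors, and they left the analysis of KL-UCB open.

Small levels deserve a closer look. For a clearly bad arm, $\mathcal K$ grows like $\log(1/\alpha)$, so (1) suggests that stronger risk aversion makes learning *easier*. We ask for which levels this prediction is correct, and which algorithms realize it.

**Related work.** Instance-optimal results in this area keep the criterion fixed. This includes the extensions of (1) to other risk functionals (Chang and Tan, 2022; Chang, 2026). It also includes the remark of Agrawal, Koolen and Juneja (2021) that a $\mathcal K_{\inf}$-based UCB is optimal for the CVaR. Empirical KL-UCB is due to Cappé et al. (2013), and Garivier et al. (2022) proved its optimality on $\mathcal P$ for the mean.

Known bounds with explicit dependence on $\alpha$ deteriorate as $\alpha\to0$. Tamkin et al. (2019) obtain $\sum_k\log T/(\alpha^2\Delta_k)$. Wang, Kallus and Sun (2023) obtain the minimax rate $\sqrt{KT/\alpha}$ plus a term $K/\alpha$, up to logarithms. Galichet et al. (2013) analyze a greedy rule for the limiting case $\alpha=0$.

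It is known that particular priors make TS suboptimal (Honda and Takemura, 2014; Liu and Li, 2016). Our negative result covers all priors on the model. It concerns individual instances, so it is compatible with the guarantee that Sellke and Valiant (2026) prove on average over the prior.

**Contributions.** Theorem 1 is a non-asymptotic lower bound for arbitrary strategies, which strengthens the Burnetas–Katehakis bound by a rounding term. Theorem 2 is the corresponding upper bound for KL-UCB. Together they give the staircase of Corollary 1.

Theorem 3 identifies the remainder of B-CVTS. On well-separated problems, B-CVTS satisfies (1) only down to $\alpha\asymp\log\log T/\log T$. KL-UCB satisfies it for all $\alpha=T^{-o(1)}$, and no strategy goes further (Corollary 2). Finally, Theorem 4 shows that changing the prior does not remove the obstruction.

## 2 Algorithms

Strategies receive $\alpha$ and $T\ge3$ as inputs.

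**Notations.** Arm 1 is optimal unless stated otherwise. We write $\hat F_{k,n}$ for the empirical distribution of the first $n$ rewards of arm $k$, and $\mathrm{kl}$ for the binary divergence. The maximum defining $C(F)$ is attained at the quantile $y_F=\min\{y:F([0,y])\ge\alpha\}$, which satisfies
$$y_F\ge C(F),\qquad F([0,y_F))\le\alpha.\tag{2}$$
We also set
$$p_k(c)=\nu_k([0,c)),\qquad \lceil x\rceil_p=\frac{\lceil px\rceil}{p}.$$
Thus $\lceil x\rceil_p$ is $x$ rounded up to a multiple of $1/p$.

**KL-UCB.** Let $f=\log T+3\log\log T$. The algorithm pulls an arm with the largest index. An unpulled arm has index $1$, and after $n$ pulls arm $k$ has index
$$U_{k,n}=\max\{C(G):G\in\mathcal P,\ n\,\mathrm{KL}(\hat F_{k,n},G)\le f\}.$$
In the weak topology, $\mathcal P$ is compact, $C$ is continuous and KL is lower semicontinuous. The extrema defining $U_{k,n}$ and $\mathcal K$ are therefore attained, and
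$$U_{k,n}\ge c\iff n\,\mathcal K(\hat F_{k,n},c)\le f.\tag{3}$$

**B-CVTS.** For an arm with rewards $X_1,\dots,X_n$, put $X_0=1$. In each round the algorithm draws $(w_0,\dots,w_n)$ uniformly on the simplex and gives the arm the index $C(\sum_iw_i\delta_{X_i})$. It pulls an arm with the largest index.

## 3 Regret Analysis

### 3.1 A lower bound valid at every risk level

A reward below $c^\star$ multiplies the evidence against an arm by roughly $1/\alpha$. When $\alpha$ is polynomially small, a few such rewards suffice to discard the arm. Their number is an integer, and each costs $1/p_k(c^\star)$ pulls on average. This is an overshoot effect, as in sequential analysis (Lorden, 1970), but here it changes the leading term.

**Theorem 1 (Rounded lower bound).** *Consider any strategy, any $\alpha,T,\nu$, a suboptimal arm $k$, and $0<\varepsilon<(1-c^\star)/2$. Suppose that $\mathbb E_{\nu'}[T-N_k(T)]\le M$ for every $\nu'$ obtained by replacing $\nu_k$ with a distribution of CVaR at least $c^\star+\varepsilon$. Let $L=\log\frac{T}{2M}$, and assume $L>25\log(e/\varepsilon)$. Then, with $\eta=5\sqrt{\log(e/\varepsilon)/L}$,*
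$$\mathbb E_\nu[N_k(T)]\ge\min\left\{\frac TL,\ (1-\eta)\left\lceil\frac{(1-\eta)L}{\mathcal K(\nu_k,c^\star+2\varepsilon)}\right\rceil_{p_k(c^\star+2\varepsilon)}\right\}.$$

To control $M$, we use a version of the usual consistency assumption that is uniform in $\alpha$. It is imposed only on easy problems.

**Definition 1.** A pair $(\alpha,\nu)$ is *$\delta$-separated* if it has a unique optimal arm, and every other arm satisfies $\Delta_k\ge\delta$ and $p_k(c^\star-\delta)\ge\delta$. A strategy is *uniformly efficient* if, for every $\delta>0$, its largest regret over $\delta$-separated pairs is at most $T^{o(1)}$.

### 3.2 Regret guarantees for KL-UCB

**Theorem 2 (Uniform upper bound).** *There is a universal constant $C_0$ such that the following holds for all $\alpha,T,\nu$, all suboptimal $k$ and all $0<\varepsilon<\Delta_k$. If*
$$\eta=C_0\left(\frac{\log^2\big((e/\varepsilon)\log T\big)}{\log T}\right)^{1/3}\le1,$$
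*then KL-UCB satisfies*
$$\mathbb E[N_k(T)]\le(1+\eta)\left\lceil\frac{(1+\eta)\log T}{\mathcal K(\nu_k,c^\star-\varepsilon)}\right\rceil_{p_k(c^\star)}.$$
*Moreover, if $p_k(c^\star)=1$ and $\alpha<1$, then whatever the gap,*
$$\mathbb E[N_k(T)]\le1+\frac{f}{\log(1/\alpha)}+O\Big(\frac1{\log T}\Big).\tag{4}$$

The error $\eta$ depends neither on $\alpha$ nor on the distributions.

No better bound in terms of $(\alpha,\nu_k,c^\star)$ holds for a uniformly efficient strategy, up to $\varepsilon$, $\eta$ and the cap $T/L$. Indeed, if the only other arm is $\delta_{c^\star}$, the alternatives in Theorem 1 are $\varepsilon/2$-separated, so one can take $L\sim\log T$. The two theorems also match on the following fixed instances.

**Corollary 1 (Staircase).** *KL-UCB is uniformly efficient. Fix $\nu$ and let $a_k=\min\operatorname{supp}\nu_k$. Assume that $a_k<a_1<1$ and $\nu_k(\{a_1\})=0$ for all $k\ne1$. Let $\alpha=T^{-\gamma}$, where $\gamma>0$ and $1/\gamma\notin\mathbb N$. Then for $k\neq1$,*
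$$\frac{\log T}{\mathcal K(\nu_k,c^\star)}\to\frac{1/\gamma}{p_k(a_1)},\qquad\text{whereas}\qquad\liminf_{T\to\infty}\mathbb E[N_k(T)]\ge\frac{\lceil1/\gamma\rceil}{p_k(a_1)}$$
*for every uniformly efficient strategy. For KL-UCB, $\mathbb E[N_k(T)]$ converges to this lower bound.*

For $\gamma$ just below $1$, the true cost is thus almost twice the value predicted by (1).

### 3.3 Regret of Thompson Sampling

**Theorem 3 (The remainder of B-CVTS).**

*(a) Let $0<\varepsilon<\Delta_k/2$ and $\eta=8\sqrt{\log\frac3{\alpha\varepsilon}\,\log\frac e\varepsilon\,/\log T}$. If $\eta\le1$, B-CVTS satisfies*
$$\mathbb E[N_k(T)]\le\frac{(1+\eta)\log(T/\varepsilon)}{\mathcal K(\nu_k,c^\star-2\varepsilon)}+\frac{13}{\alpha\varepsilon^3}.$$

*(b) Let $\alpha\le1/2$ and $T\ge2/\alpha$. With $\mathcal U$ denoting uniform distributions, take*
$$\nu_1=\tfrac\alpha4\,\mathcal U[0,0.1]+(1-\tfrac\alpha4)\,\mathcal U[0.9,1],\qquad\nu_2=\mathcal U[0.4,0.5].$$
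*This problem is $1/6$-separated, and B-CVTS has $\mathbb E[N_2(T)]\ge1/(300\alpha)$.*

At $\alpha=2/T$, the regret of B-CVTS in (b) is linear in $T$. By (4), KL-UCB pulls arm 2 at most $2+o(1)$ times on average.

Take $K=2$. Say that a strategy *satisfies (1) down to $\alpha_T$* if, for all $0<\varepsilon<\delta$ and all large enough $T$,
$$\mathbb E[N_k(T)]\le\frac{(1+\varepsilon)\log T}{\mathcal K(\nu_k,c^\star-\varepsilon)}$$
holds for the suboptimal arm of every $\delta$-separated pair with $\alpha\ge\alpha_T$.

**Corollary 2 (Range of validity of (1)).**

*(a) B-CVTS satisfies (1) down to $\alpha_T$ if $\alpha_T\log T/\log\log T\to\infty$. It does not if $\alpha_T\le\log\log T/(400\log T)$ infinitely often.*

*(b) KL-UCB satisfies (1) down to $\alpha_T$ if $\log(1/\alpha_T)=o(\log T)$. Otherwise no strategy does.*

One could hope to remove the $1/\alpha$ term with a more optimistic prior. We rule this out in the simplest model with known supports.

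For $x,\theta\in(0,1)$, *problem $(x,\theta)$* has two arms. The *risky* arm pays $0$ with probability $\alpha x$ and $1$ otherwise, so its CVaR is $1-x$. The *safe* arm pays the known constant $1-\theta$.

Let $\pi$ be any prior for $x$ on $[0,1/\alpha]$ that is not carried by the two endpoints. It may depend on $\alpha$ and $T$, but not on $\theta$. In each round, $\mathrm{TS}(\pi)$ draws $\tilde x$ from the posterior. It pulls the risky arm if $\tilde x<\theta$ and the safe arm if $\tilde x>\theta$, with ties broken arbitrarily. The uniform prior gives M-CVTS.

**Theorem 4 (All priors).** *There are universal constants $C_1,\delta_0>0$ with the following property. Let $\alpha\le1/2$, $0<\delta\le\delta_0$, $H\ge1$ and $T\ge C_1(1+\delta H)/(\alpha\delta^2)$. Suppose that on problem $(\frac12,\frac14)$, $\mathrm{TS}(\pi)$ pulls the risky arm at most $H/\alpha$ times on average. Then on some problem $(x,\theta)$ with $\theta-x\ge\delta$, its regret is at least*
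$$\frac1\alpha\,e^{-C_1(1+\delta H)}.$$

To interpret this, let $\alpha=T^{-\gamma}$ with $0<\gamma<1$. Any $G$ with $C(G)\ge5/8$ has $G(\{0\})\le3\alpha/8$, and $\mathrm{kl}(\alpha/2,3\alpha/8)\ge\alpha/120$. So Theorem 2, with $\varepsilon=1/8$, allows $O(\log T/\alpha)$ risky pulls on problem $(\frac12,\frac14)$.

Suppose $\mathrm{TS}(\pi)$ matches this up to any constant factor, so that $H=O(\log T)$. Then for every $\zeta>0$, a small enough fixed $\delta$ gives $\delta/2$-separated problems on which its regret is $\Omega(\alpha^{-1+\zeta})$. On the same problems, (4) bounds the regret of KL-UCB by $1+1/\gamma+o(1)$.

### 3.4 Technical challenges and tools

When $\alpha$ is polynomially small, the relevant sample sizes can be polynomial in $T$. Polynomial prefactors in deviation bounds would then change the leading constant. The following tools avoid them. They are proved in Appendix F.

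**Lemma 1.** *Let $F\in\mathcal P$, $c\le1$ and $p=F([0,c))$.*

*(i) $\mathcal K(F,c)\ge p(\log(p/\alpha)-1)$. If $p\ge\alpha$, then also $\mathcal K(F,c)\ge\mathrm{kl}(p,\alpha)$.*

*(ii) If $\varepsilon>0$ and $C(F)<c-\varepsilon$, then $p>\alpha\varepsilon$, and some $G$ with $C(G)\ge c-\varepsilon$ satisfies $\log\frac{dF}{dG}\le\log(\frac p{\alpha\varepsilon})\mathbf 1_{[0,c)}$. In particular, $\mathcal K(F,c-\varepsilon)\le p\log\frac p{\alpha\varepsilon}$.*

The next bound has the form of the parametric inequality of Garivier and Cappé (2011).

**Lemma 2.** *For i.i.d. samples from any $F\in\mathcal P$,*
$$\mathbb P\big(\exists n\le T:\ n\,\mathcal K(\hat F_n,C(F))>f\big)\le\lceil f\log(2T)\rceil\, e^{1-f}.$$

Baudry et al. write $\{C\ge c\}$ as a union of half-spaces. We need a covering by few half-spaces whose associated likelihood ratios are small.

**Lemma 3.** *Let $c\le1$, $\varepsilon>0$ and $C(F)<c-\varepsilon$. Put $\kappa=\mathcal K(F,c-\varepsilon)$, and let $b\ge\log(1+\max(e^2,\kappa/\alpha)/\varepsilon)$. There is a set $\mathcal G$ of at most $1/\varepsilon$ nonnegative functions, each positive $F$-a.s., with the following properties.*

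*(a) If $C(G)\ge c$, then $\mathbb E_G[g]\le1$ for some $g\in\mathcal G$.*

*(b) Let $S_n=\min_{g\in\mathcal G}\sum_{i\le n}\log g(X_i)$, with $X_i$ i.i.d. from $F$. If $a>0$ and $x=\sqrt{b\log(e/\varepsilon)/a}\le1/2$, then*
$$\sum_{n\ge0}\mathbb P(S_n\le a)\le(1+5x)\,a/\kappa.$$

The last two lemmas bound, from above and from below, the cost of underestimating the optimal arm under TS.

**Lemma 4.** *Let $z_1,\dots,z_n$ be i.i.d. in $[0,1]$ with mean $\mu<m<1$. Let $q_n=\mathbb P_w(\sum_{i=1}^nw_iz_i<m)$, where $(w_0,\dots,w_n)$ is uniform on the simplex. Then*
$$\mathbb E[1/q_n-1]\le\Big(2+\frac m{m-\mu}\Big)e^{-n(\sqrt m-\sqrt\mu)^2}.$$

**Lemma 5.** *Run B-CVTS or $\mathrm{TS}(\pi)$ on two arms, and suppose that the index of arm 2 is always at least $c$. Let $I_n$ be an index of arm 1 drawn from its first $n$ rewards. For every integer $m\le T/3$,*
$$\mathbb E[N_2(T)]\ge\sum_{m\le n<2m}\mathbb P(I_n<c).$$

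**Perspectives.** Theorems 1 and 2 need not match on instances whose optimal arm has rare catastrophes, because $M$ may then be polynomial in $T$. Theorem 4 does not cover priors that couple the arms, or priors on a support larger than the true one. We leave these cases open. The constants have not been optimized.

## Appendix A. Proof of Theorem 1

Write $\bar n=\mathbb E_\nu[N_k(T)]$, and assume $\bar n<T/L$, since otherwise there is nothing to prove. Set
$$p=p_k(c^\star+2\varepsilon),\quad\rho=\log(p/\alpha),\quad\kappa^+=\mathcal K(\nu_k,c^\star+2\varepsilon),\quad\ell=\log(e/\varepsilon),\quad t=\sqrt{\ell/L}.$$
Then $\eta=5t$ and $tL=\ell/t\ge1$. Let $E=\{N_k(T)\le T/2\}$. By Markov's inequality, $\mathbb P_\nu(E)\ge1-2/L$, and $\mathbb P_{\nu'}(E)\le e^{-L}$ for every alternative $\nu'$.

**Case $\rho\le tL$.** Let $\kappa'=\mathcal K(\nu_k,c^\star+\varepsilon)\le\kappa^+$. The change-of-measure inequality of Garivier, Ménard and Stoltz (2019) states that
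$$\bar n\,\mathrm{KL}(\nu_k,\nu'_k)\ge\mathrm{kl}(\mathbb P_\nu(E),\mathbb P_{\nu'}(E)).$$
Hence $\bar n\kappa'\ge(1-2/L)L-\log2\ge L-3$. Lemma 1(ii) gives $\kappa'\le p(\rho+\ell)\le2tLp$. Therefore
$$\Big\lceil\frac{(1-\eta)L}{\kappa^+}\Big\rceil_p\le\frac{(1-\eta)L}{\kappa'}+\frac1p\le\frac{L-3tL}{\kappa'}\le\bar n.$$

**Case $\rho>tL$.** Let $\nu'_k$ be the distribution given by Lemma 1(ii) at $c=c^\star+2\varepsilon$. Let $J$ count the rewards of arm $k$ below $c$ observed up to time $T$. With $h=\log\frac{p}{\alpha\varepsilon}=\rho+\ell-1$, we have $d\mathbb P_\nu/d\mathbb P_{\nu'}\le e^{hJ}$. Thus
$$\mathbb P_\nu\big(E,\ hJ<(1-t)L\big)\le e^{-tL}\le t.$$
Since $J$ is an integer, $J\ge\lceil(1-t)L/h\rceil$ with probability at least $1-t-2/L\ge1-\eta$. Lemma 1(i) gives
$$\kappa^+\ge p(\rho-1)=p(h-\ell)\ge(1-t)ph.$$
It follows that $(1-t)L/h\ge(1-\eta)pL/\kappa^+$. Wald's identity $\mathbb E_\nu[J]=p\bar n$ concludes the proof. ∎

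## Appendix B. Proof of Theorem 2

Let $\tau=\min\{n\ge1:n\mathcal K(\hat F_{k,n},c^\star)>f\}$. If the index of arm 1 never falls below $c^\star$, then $N_k(T)\le\tau$ by (3). Lemma 2 and the choice of $f$ give
$$\mathbb E[N_k(T)]\le\mathbb E[\tau]+O(1/\log T).\tag{5}$$
If $p_k(c^\star)=1$, Lemma 1(i) gives $\mathcal K(\hat F_{k,n},c^\star)\ge\log(1/\alpha)$ for all $n$. This proves (4).

For the general bound, put $p=p_k(c^\star)$, $\rho=\log(p/\alpha)$ and $\kappa=\mathcal K(\nu_k,c^\star-\varepsilon)$. Also put
$$\ell=\log\big((e/\varepsilon)\log T\big),\qquad t=(\ell^2/\log T)^{1/3},\qquad\rho_0=\ell/t.$$
Since $t\le1/C_0$, we may assume that $t$ is small. We have $f=(1+O(t))\log T$, and Lemma 1(ii) gives $\kappa\le p(\rho+\ell)$.

**Case $\rho\le\rho_0$.** Here $\kappa/\alpha\le e^{\rho_0}(\rho_0+\ell)$. So Lemma 3 applies at $c=c^\star$ with $b=O(\rho_0)$ and $a=f$, which gives $x=O(t)$.

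The variational inequality $\mathbb E_{\hat F}[\log g]\le\mathrm{KL}(\hat F,G)+\log\mathbb E_G[g]$ and Lemma 3(a) show that $n\mathcal K(\hat F_{k,n},c^\star)\ge S_n$. By Lemma 3(b),
$$\mathbb E[\tau]\le\sum_{n\ge0}\mathbb P(S_n\le f)\le(1+O(t))\frac{\log T}\kappa.$$

**Case $\rho>\rho_0$.** Let $\sigma_j$ be the number of pulls needed to see $j$ rewards below $c^\star$. It is a sum of $j$ independent geometric variables with parameter $p$. Since $\mathbb E[e^{p\sigma_1/2}]\le2$,
$$\mathbb P(p\sigma_j\ge j\rho)\le(2e^{-\rho/2})^j.$$
If $p\sigma_j<j\rho$, Lemma 1(i) gives $\sigma_j\mathcal K(\hat F_{k,\sigma_j},c^\star)>j(\rho-1-\log\rho)$.

Let $r=\lceil f/(\rho-1-\log\rho)\rceil$, and let $J$ be the first $j\ge r$ with $p\sigma_j<j\rho$. Then $\tau\le\sigma_J$, and Wald's identity yields
$$p\,\mathbb E[\tau]\le\mathbb E[J]\le r+\sum_{j\ge r}(2e^{-\rho/2})^j\le r+4e^{-\rho/2}\le(1+8t)r.$$
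Since $\rho_0\le\log T$, we have $(1+\log\rho)/\rho\le(1+\log\rho_0)/\rho_0\le t$. Also $\kappa\le(1+t)p\rho$. Hence $r\le\lceil(1+O(t))p\log T/\kappa\rceil$.

In both cases the last term of (5) is absorbed, because the rounded quantity is at least $1$. ∎

## Appendix C. Proof of Theorem 3

**(a)** Let $Q_{j,n}$ be the probability, given its first $n$ rewards, that the index of arm $j$ exceeds $c^\star-\varepsilon$. The decomposition of Agrawal and Goyal, in the form of Lattimore and Szepesvári (2020, Theorem 36.2), gives
$$\mathbb E[N_k(T)]\le1+\sum_{n\ge0}\mathbb P(Q_{k,n}>1/T)+\sum_{n\ge0}\mathbb E[1/Q_{1,n}-1].$$

*First sum.* Apply Lemma 3 to $\nu_k$ at $c=c^\star-\varepsilon$. Lemma 1(ii) gives $\kappa\le\log\frac1{\alpha\varepsilon}$, so $b=2\log\frac3{\alpha\varepsilon}$ is admissible.

Following Riou and Honda (2020), write $w_i=E_i/\sum_jE_j$ with independent standard exponentials. For $g\in\mathcal G$, the bound $\mathbb P(E_0\ge v)\le e^{-v}$ gives
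$$\mathbb P_w\Big(\sum_{i=0}^nw_ig(X_i)\le1\Big)\le\mathbb P_w\Big(E_0\ge\sum_{i=1}^nE_i(g(X_i)-1)\Big)\le\prod_{i=1}^n\frac1{g(X_i)}.$$
By Lemma 3(a), $Q_{k,n}\le e^{-S_n}/\varepsilon$. Lemma 3(b) with $a=\log(T/\varepsilon)$ gives the leading term.

*Second sum.* Put $y=y_{\nu_1}$, and let $z_i=(y-X_i)^+$ for the rewards of arm 1. Their mean is $\mu=\alpha(y-c^\star)$. Let $m=\mu+\alpha\varepsilon$, which is less than $\alpha$ because $\varepsilon<c^\star$.

The index is at least $y-\frac1\alpha\sum_iw_iz_i$, so $Q_{1,n}\ge q_n$. Moreover $q_0=1$, $m/(m-\mu)\le1/\varepsilon$ and $(\sqrt m-\sqrt\mu)^2\ge\alpha\varepsilon^2/4$. Lemma 4 bounds the sum by $12/(\alpha\varepsilon^3)$.

**(b)** Taking $y=0.9$ shows that $C(\nu_1)\ge0.675$. Arm 2 never pays more than $0.5$, so the problem is $1/6$-separated.

The index of arm 2 is always at least $0.4$. Let $m=\lfloor1/(2\alpha)\rfloor\ge1/(4\alpha)$, and take $m\le n<2m$. With probability at least $1-e^{-1/16}\ge1/17$, one of the first $n$ rewards of arm 1 is at most $0.1$.

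The weight of that reward is $\mathrm{Beta}(1,n)$, so it exceeds $\alpha$ with probability $(1-\alpha)^n\ge1/4$. The index of arm 1 is then at most $0.1$. Lemma 5 gives $\mathbb E[N_2(T)]\ge m/68\ge1/(300\alpha)$. ∎

## Appendix D. Proofs of the corollaries

**Corollary 1.** On $\delta$-separated pairs,
$$\mathcal K(\nu_k,c^\star-\delta/2)\ge\delta^4/8.\tag{6}$$
For $\alpha\le\delta/2$, this follows from Lemma 1(i) and Pinsker's inequality. For $\alpha>\delta/2$, it follows from $|C(F)-C(G)|\le\mathrm{TV}(F,G)/\alpha$ and Pinsker's inequality. Since $p_k(c^\star)\ge\delta$, Theorem 2 shows that KL-UCB is uniformly efficient.

Now fix $\nu$ as in the statement, and a small $\varepsilon>0$. As $\alpha\to0$, each $C(\nu_j)$ decreases to $a_j$. Apply Lemma 1(i) at $c$ and Lemma 1(ii) at $c+\varepsilon$. Uniformly over $c\in[c^\star-\varepsilon,c^\star+2\varepsilon]$, this gives
$$p_k(a_1-\varepsilon)-o(1)\le\frac{\mathcal K(\nu_k,c)}{\gamma\log T}\le p_k(a_1+4\varepsilon)+o(1).$$
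The same bounds hold for $p_k(c)$. Both $p_k(a_1-\varepsilon)$ and $p_k(a_1+4\varepsilon)$ tend to $p_k(a_1)>0$ as $\varepsilon\to0$.

The alternatives in Theorem 1 are $\delta$-separated with
$$\delta=\min\{\varepsilon/2,\ \min_jp_j(a_1+\varepsilon/2)\}>0.$$
For a uniformly efficient strategy we can therefore take $L\sim\log T$. Apply Theorems 1 and 2, let $T\to\infty$, and then let $\varepsilon\to0$. The conclusion follows because the ceiling function is continuous at $1/\gamma$. ∎

**Corollary 2.** Write $\kappa=\mathcal K(\nu_k,c^\star-\varepsilon)$. Lemma 1(ii) gives $\kappa\le p_k(c^\star)\log\frac1{\alpha\varepsilon}$.

(a) Under the first condition, $1/\alpha=o(\log T/\kappa)$ uniformly over $\alpha\ge\alpha_T$. Theorem 3(a), applied with $\varepsilon/2$, gives the claim.

Under the second condition, use Theorem 3(b) at $\alpha=\log\log T/(400\log T)$. It gives $\mathbb E[N_2(T)]\ge\frac43\log T/\log\log T$. For $\varepsilon<1/6$, however, $\kappa\ge\log(1/\alpha)\sim\log\log T$.

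(b) If $\log(1/\alpha_T)=o(\log T)$, then $1/p_k(c^\star)=o(\log T/\kappa)$ uniformly, so the rounding in Theorem 2 is negligible.

Otherwise, $\alpha_T\le T^{-\gamma}$ along a subsequence, for some $\gamma>0$ with $1/\gamma\notin\mathbb N$. Suppose a strategy satisfies (1) down to $\alpha_T$. By (6), along this subsequence its regret is $O(\log T)$ on $\delta$-separated pairs of level $T^{-\gamma}$, for every $\delta$. This is all that the lower bound of Corollary 1 uses. Applied to $\nu=(\delta_{1/2},\delta_0)$, it gives $\lceil1/\gamma\rceil\le(1+\varepsilon)/\gamma$ for all small $\varepsilon$, a contradiction. ∎

## Appendix E. Proof of Theorem 4

A prior that rarely underestimates the risky arm must decay exponentially in $x$. We show that it then discards a bad risky arm too slowly.

Set
$$D=7200(1+\delta H),\qquad n_0=\Big\lceil\frac D{\alpha\delta^2}\Big\rceil,\qquad s_0=\Big\lceil\frac{8H}\alpha\Big\rceil,\qquad\beta=e^{-C_1(1+\delta H)}.$$
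Choose $C_1$ large enough that $\beta\le e^{-601D}$ and $T\ge\max(3n_0,16s_0,2048/\alpha)$. Assume, for a contradiction, that the regret is below $\beta/\alpha$ on every problem with $\theta-x\ge\delta$.

**Step 1: posterior tails are small.** Let $x_i=\frac18+3i\delta$ for $0\le i\le I$, where $x_I$ is the first such point that is at least $\frac34$. There are at most $1/\delta$ points.

On problem $(x_i,x_i+\delta)$, the safe arm is pulled at most $\beta/(\alpha\delta)$ times on average. Apply Lemma 5 with $m=n_0$ and sum over $i$. We find a single $n\in[n_0,2n_0)$ such that, for every $i$, a posterior draw after $n$ rewards satisfies
$$\mathbb P_{x_i}(\tilde x>x_i+\delta)\le\frac\beta{\alpha\delta^2n_0}\le\frac\beta4.$$

Define $l_i(u)=\exp(-n\,\mathrm{kl}(\alpha x_i,\alpha u))$ and $V_i=\int l_i\,d\pi>0$. The measure $l_i\,d\pi/V_i$ is the posterior formula evaluated at the real number $n\alpha x_i$ of zeros.

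By the monotone likelihood ratio property, the posterior increases stochastically with the number of zeros. A binomial variable with mean larger than $1$ is at least its mean with probability at least $1/4$ (Greenberg and Mohri, 2014). Hence
$$\int_{u>x_i+\delta}l_i\,d\pi\le\beta V_i.\tag{7}$$

**Step 2: the prior decays.** Put $\psi(v)=\log\frac{\alpha v}{1-\alpha v}$. On $[\frac18,1]$ we have $1\le\psi'\le16$. For $\delta\le1/40$, $\psi'$ varies by a factor at most $2$ on each subinterval of length $3\delta$. Also $D\le n\alpha\delta^2\le3D$.

For $i<I$, the function
$$\log\frac{l_{i+1}(u)}{l_i(u)}=n\alpha\int_{x_i}^{x_i+3\delta}\big(\psi(u)-\psi(v)\big)\,dv$$
increases in $u$. At $u=x_i+\delta$ it is at most $n\alpha\delta^2(\frac12\max\psi'-2\min\psi')\le-D$, with extrema taken over $[x_i,x_{i+1}]$. At $u=x_i+4\delta$ it is at most $192n\alpha\delta^2\le600D$.

Split the integral $V_{i+1}$ at these two points, and apply (7) to $i$ and $i+1$:
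$$V_{i+1}\le e^{-D}V_i+e^{600D}\beta V_i+\beta V_{i+1}.$$
Thus $V_{i+1}\le4e^{-D}V_i\le e^{-D/2}V_i$.

For $u\in[x_i,x_{i+1}]$ we have $-\log l_i(u)=n\alpha\int_{x_i}^u(\psi(u)-\psi(v))\,dv\le600D$. It follows that
$$\pi([x_i,x_{i+1}])\le e^{600D-iD/2}V_0.$$
The intervals with $i\ge\frac1{24\delta}-1$ cover $[\frac14,\frac34]$. For a small enough universal $\delta_0$, summing gives
$$\pi([\tfrac14,\tfrac34])\le e^{-D/(60\delta)}V_0\le e^{-120H}V_0.\tag{8}$$

**Step 3: short histories cannot overcome this decay.** Consider $s\le s_0$ rewards containing $j\le36H$ zeros. The likelihood is proportional to $\Lambda(u)=u^j(1-\alpha u)^{s-j}$, which is at most $1$ on $[\frac14,\frac34]$.

For $u<\frac14$ we have $(1-\alpha u)^{s-j}\ge e^{-5H}$. Since $\mathrm{kl}(a,b)\ge a\log(a/b)-a$ and $j\le n\alpha/8$,
$$l_0(u)\le\min\{1,(8eu)^{n\alpha/8}\}\le(8eu)^j.$$
Together with (7), this gives
$$\int_{u<1/4}\Lambda\,d\pi\ge e^{-5H}(8e)^{-36H}\,V_0/2\ge e^{-120H}V_0.$$
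By (8), the posterior gives $[0,\frac14)$ at least as much mass as $[\frac14,\frac34]$.

**Step 4: comparing two thresholds.** Let the risky arm have $x=\frac12$. Denote by $a_s$ and $b_s$ the posterior masses of $[0,\frac14)$ and $[0,\frac34]$ after $s$ rewards.

By Markov's inequality, with probability at least $7/8$ the first $s_0$ rewards contain at most $36H$ zeros. On that event, Step 3 gives $a_s\ge b_s/2$ for all $s<s_0$.

Given the rewards, let $\tau_a$ be a sum over $0\le s<s_0$ of independent geometric variables with parameters $a_s$. Define $\tau_b$ in the same way from the $b_s$, and put $R=\sum_{s<s_0}1/b_s$. The time of the $s_0$-th risky pull is stochastically at most $\tau_a$ on problem $(\frac12,\frac14)$. It is stochastically at least $\tau_b$ on problem $(\frac12,\frac34)$.

The hypothesis of the theorem and Markov's inequality give $\mathbb P(\tau_a>T)\ge7/8$. On the event above, the conditional mean of $\tau_a$ is at most $2R$. Therefore
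$$\tfrac78\le\tfrac18+\mathbb P(R>T/4)+\tfrac12,$$
so $\mathbb P(R>T/4)\ge1/4$.

Given the rewards, $\tau_b$ has mean $R$ and variance at most $R^2$. By the Paley–Zygmund inequality, it exceeds $R/2$ with probability at least $1/8$. (If $R=\infty$, then $\tau_b=\infty$.) Hence $\mathbb P(\tau_b>T/8)\ge1/32$.

On problem $(\frac12,\frac34)$, the safe arm is thus pulled at least $T/8-s_0\ge T/16$ times with probability at least $1/32$. The regret there is at least $T/2048\ge1/\alpha$, a contradiction. ∎

## Appendix F. Auxiliary results

We use the following form of the duality argument of Honda and Takemura (2010).

**Lemma 6.** *Let $Z\ge0$ be a bounded measurable function on $[0,1]$ with $Z(1)=0$. Let $\lambda\in[0,1]$ maximize $\mathbb E_F\log(1-\lambda+\lambda Z)$, and put $g=1-\lambda+\lambda Z$. Then $\mathbb E_F[1/g]\le1$ and $\mathbb E_F[Z/g]\le1$. Moreover, some $G\in\mathcal P$ satisfies $\mathbb E_G[Z]\le1$ and $\mathrm{KL}(F,G)\le\mathbb E_F[\log g]$.*

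*Proof.* A maximizer exists by upper semicontinuity. The maximum is nonnegative, so $g>0$ $F$-a.s. For $g'\in\{1,Z\}$ and $0<t<1$, optimality gives $t^{-1}\mathbb E_F\log(1+t(g'/g-1))\le0$. Letting $t\downarrow0$, monotone convergence gives $\mathbb E_F[g'/g]\le1$. Take $G=g^{-1}F+(1-\mathbb E_F[1/g])\delta_1$. ∎

**Proof of Lemma 1.** (i) If $C(G)\ge c$, then $G([0,c))\le\alpha$ by (2). For $p\ge\alpha$, data processing gives $\mathrm{KL}(F,G)\ge\mathrm{kl}(p,\alpha)\ge p\log(p/\alpha)-p$. For $p<\alpha$ the first claim is trivial.

(ii) Taking $y=c$ shows that $C(G)\ge c-G([0,c))/\alpha$ for every $G$. Applied to $F$, this gives $p>\alpha\varepsilon$. To obtain $G$, multiply $F$ by $\alpha\varepsilon/p$ on $[0,c)$ and move the removed mass to $1$. ∎

**Proof of Lemma 2.** Put $c=C(F)$ and $y=y_F$. If $y=c$, all rewards are at least $c$, and $\mathcal K(\hat F_n,c)=0$.

Otherwise let $Z=(y-X)^+/(\alpha(y-c))$. Then $\mathbb E_F[Z]=1$, and $\mathbb E_G[Z]\le1$ implies $C(G)\ge c$. Lemma 6 applied to $\hat F_n$ gives
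$$n\mathcal K(\hat F_n,c)\le\phi_n(\hat\lambda),\qquad\phi_n(\lambda)=\sum_{i\le n}\log(1-\lambda+\lambda Z_i),$$
where $\hat\lambda$ maximizes $\phi_n$. With $g_i=1-\hat\lambda+\hat\lambda Z_i$, it also gives $\sum_iZ_i/g_i\le n$.

Suppose $\hat\lambda\le1/(2n)$. Then $Z_i\le ng_i\le n+Z_i/2$, so $g_i\le2$. It follows that $\sum_iZ_i\le2n$ and $\phi_n(\hat\lambda)\le1/2$. Since $f>1$, the event $\phi_n(\hat\lambda)>f$ forces $\hat\lambda>1/(2T)$.

On that event, one of the points $\lambda_j=(1-1/f)^j$, with $1\le j\le\lceil f\log(2T)\rceil$, lies in $[(1-1/f)\hat\lambda,\hat\lambda]$. By concavity, $\phi_n(\lambda_j)>f-1$. Each $e^{\phi_n(\lambda_j)}$ is a nonnegative martingale with mean $1$. Ville's inequality and a union bound conclude the proof. ∎

**Proof of Lemma 3.** Note that $0<\kappa<\infty$. Put $P=\max(e^2\alpha,\kappa)$ and $Y=\{c,c+\varepsilon,\dots\}\cap[0,1]$. Since $c>\varepsilon$, we have $|Y|\le1/\varepsilon$. For each $y\in Y$ we construct a function $g\ge0$ with
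$$g\le e^b,\qquad\mathbb E_F[1/g]\le1,\qquad\mathbb E_F[\log g]\ge\kappa.\tag{9}$$

*If $F([0,y))\le P$,* take $g$ from Lemma 6 with
$$Z=\frac{(y-X)^+}{\alpha(y-c+\varepsilon)}\le\frac1{\alpha\varepsilon}.$$
The condition $\mathbb E_G[Z]\le1$ implies $C(G)\ge c-\varepsilon$, so $\mathbb E_F[\log g]\ge\kappa$. Since $g=1-\lambda$ on $[y,1]$ and $\mathbb E_F[1/g]\le1$, we get $\lambda\le F([0,y))\le P$. Thus $g\le1+P/(\alpha\varepsilon)\le e^b$.

*If $F([0,y))>P$,* take $g=P/\alpha$ on $[0,y)$ and $g=(1-P)/(1-\alpha)$ elsewhere. As functions of $F([0,y))$, $\mathbb E_F[1/g]$ decreases and $\mathbb E_F[\log g]$ increases. At the value $P$ they equal $1$ and $\mathrm{kl}(P,\alpha)\ge P\ge\kappa$, respectively. So (9) holds.

(a) Given $G$ with $C(G)\ge c$, choose $y\in Y$ with $y\le y_G<y+\varepsilon$. Then $G([0,y))\le\alpha$ by (2), and
$$\mathbb E_G[(y-X)^+]\le\alpha(y_G-c)\le\alpha(y-c+\varepsilon).$$
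In either construction, $\mathbb E_G[g]\le1$.

(b) Let $u(\xi)=e^{-\xi}-1+\xi$. For $0<s\le1$ and $\xi\le b$, we have $u(s\xi)\le s^2b\,u(\xi)$. For $\xi\le0$ this follows from the power series. For $0\le\xi\le b$ it follows from $\xi^2/(2+\xi)\le u(\xi)\le\xi^2/2$ and $b\ge2$.

Take $\xi=\log g(X)$ and $s=x/b$. By (9), $\mathbb E[u(\xi)]\le\mathbb E[\xi]$, and hence
$$\mathbb E[e^{-s\xi}]\le1-s(1-x)\mathbb E[\xi]\le e^{-s(1-x)\kappa}.$$
Chernoff's bound gives $\mathbb P(S_n\le a)\le\min\{1,\varepsilon^{-1}e^{sa-ns(1-x)\kappa}\}$. Comparing the sum with an integral,
$$\sum_{n\ge0}\mathbb P(S_n\le a)\le1+\frac{sa+\log(e/\varepsilon)}{s(1-x)\kappa}=1+\frac{1+x}{1-x}\cdot\frac a\kappa.$$
Finally, $(1+x)/(1-x)\le1+4x$ and $\kappa\le b\le xa$. ∎

**Proof of Lemma 4.** We use a theorem of Ball (1988); see Brazitikos et al. (2014, Section 2.5) for the form without symmetry. If $h\ge0$ is integrable and log-concave on $\mathbb R^d$ with $h(0)>0$, then $v\mapsto(\int_0^\infty h(sv)\,ds)^{-1}$ is convex.

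Fix $z_2,\dots,z_n$. With the exponential variables of Appendix C, let $\Phi$ be the distribution function of $\sum_{i\ge2}E_i(z_i-m)-mE_0$. This variable has a log-concave density, so $\Phi$ is log-concave. Also $\Phi(0)>0$. Since $|m-z_1|\le1$,
$$q_n=\int_0^\infty h\big(s,s(m-z_1)\big)\,ds,\qquad h(s,t)=e^{-\max(|s|,|t|)}\Phi(t).$$
Thus $1/q_n$ is convex in $z_1$, and by symmetry in each coordinate. Replacing the $z_i$ one at a time by Bernoulli variables with mean $\mu$ can only increase $\mathbb E[1/q_n]$.

In the Bernoulli case, $q_n=\mathbb P(J'\ge J\mid J)$, where $J\sim\mathrm{Bin}(n,\mu)$ and $J'\sim\mathrm{Bin}(n,m)$ are independent. We may assume $\mu>0$.

On $\{J\le nm\}$ we have $q_n\ge1/2$, because a median of $J'$ is at least $\lfloor nm\rfloor$. This event contributes at most
$$2\,\mathbb P(J'<J)\le2\,\mathbb E\big[(m/\mu)^{(J-J')/2}\big]\le2e^{-n(\sqrt m-\sqrt\mu)^2}.$$
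Its complement contributes at most
$$\sum_{j>nm}\frac{\mathbb P(J=j)}{\mathbb P(J'=j)}\le\frac{e^{-n\,\mathrm{kl}(m,\mu)}}{1-\mu/m}.$$
The inequality $\mathrm{kl}(m,\mu)\ge(\sqrt m-\sqrt\mu)^2$ concludes the proof. ∎

**Proof of Lemma 5.** Generate all rewards and indices in advance, and let $I_n$ be the first index used for arm 1 while it has $n$ rewards. Let $W\le m$ count the $n\in[m,2m)$ with $I_n<c$. If $N_1(T)\ge2m$, each of these indices is used in a distinct round and causes a pull of arm 2. Otherwise $N_2(T)>T-2m\ge m$. In both cases $N_2(T)\ge W$. ∎
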